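# Monotone Circuits for Mean Payoff Games with Unbounded Weights Need Size $2^{\Omega(n)}$, Even on Graphs of Bounded Pathwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shortest paths, and longest-shortest paths in acyclic graphs, are computed by dynamic programming, that is, by small circuits of min, max and + gates. We determine the cost of solving mean payoff games in this way. There are $n$-vertex graphs of bounded degree and bounded pathwidth on which every circuit deciding the winner for all integer weights has size $2^{\Omega(n)}$, even if its gates are arbitrary nondecreasing functions of two real numbers. The bound is optimal up to the constant in the exponent, since $O(5^n)$ gates of type min, max and + suffice on every graph. The lower bound extends to the longest-shortest paths problem with cycles and unbounded weights. For weights bounded by $W$ we show that, on complete bipartite graphs, every such circuit has size $2^{\Omega(\sqrt{n/\log n})}$ or depth $\Omega(W)$, even if it reads the individual bits of the weights.

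## 1 Introduction

In a *mean payoff game* (MPG) [6,13,23], players Max and Min move a token through an edge-weighted directed graph and compete over the long-run average weight. Björklund, Sandberg, and Vorobyov [2] recast the game as a controlled shortest paths problem. In their *longest-shortest paths* (LSP) problem, Max keeps one outgoing edge at each of his vertices so as to maximize the distances to a sink. If Max has no choices, the Bellman–Ford recurrence solves the problem. If the graph is acyclic, one backward pass of dynamic programming does. For the general case they turned to strategy improvement and obtained a randomized $2^{O(\sqrt{n\log n})}$ bound, independent of the weights. Every earlier algorithm had been exponential or pseudopolynomial.

Quasipolynomial [19] and strongly polynomial algorithms for MPGs are now known, both due to OpenAI; see Comin [4] for an account and explicit bounds. Like strategy improvement, the strongly polynomial algorithms branch on intermediate results and use subtraction. The known dynamic programs, such as value iteration [3,23], remain pseudopolynomial. This leaves a question raised by the LSP formulation: does the controlled problem have its own Bellman–Ford recurrence, at least on graphs of small width?

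We show that it does not. We model a dynamic program as a *monotone circuit*. Its inputs are the edge weights, and each gate is an arbitrary nondecreasing function of two real numbers. The circuit may depend on the graph in any way, but not on the weights. The worst-case size needed to decide $n$-vertex games for all integer weights is

$$2^{\Theta(n)}.$$

The lower bound (Theorem 5.5) holds on explicit graphs of *bounded degree and bounded pathwidth*. It is therefore also exponential in the number of edges, which is the number of inputs. The upper bound (Theorem 6.1) uses only min, max and +. Thus no monotone circuit matches the weight-independent bound of [2], even on a graph that is a ring of layers of constant width.

This proof gives no explicit bound on the weights it needs. A second argument treats weights bounded by $W$, on complete bipartite graphs, and lets the circuit read their bits. It gives (Theorem 7.1)

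$$\text{size } 2^{\Omega(\sqrt{n/\log n})}\qquad\text{or}\qquad\text{depth } \Omega(W).$$

Value iteration has depth $poly(n)\cdot W$. So the alternative between exponential and pseudopolynomial behavior is forced on every monotone circuit, with a smaller exponent than in the first result.

Earlier published lower bounds for these games concern particular methods, such as strategy improvement rules [8] or value iteration over universal graphs [7]. The circuit theory of dynamic programming [15,16] deals mostly with circuits that use only one of min and max. Our gates are those of Pudlák's monotone real circuits [21]; see also [14]. Both proofs discard a few test inputs at each gate, as in Razborov's approximation method [22]. The second also follows the lifting arguments of [10,18] in finding spread families of inputs at each gate. The first takes a different route. Topological recurrence attaches a convex cone to each gate, and the mixing of interleaved permutation products, a phenomenon studied by Gowers and Viola [12], keeps these cones nonempty.

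**Outline.** Section 2 defines games and circuits. Section 3 describes the hard graphs and the plan of the proof. Section 4 constructs the cones, and Section 5 proves the exponential lower bound. Section 6 gives the matching upper bound. Section 7 treats bounded weights, and Section 8 applies the main result to the LSP problem.

## 2 Preliminaries

### 2.1 Mean Payoff Games

An *arena* is a finite directed graph $G=(V_{\rm Max}\uplus V_{\rm Min},E)$ without dead ends, with a start vertex $s$. The owner of the current vertex chooses the next edge. Given weights $w\in\mathbb Z^E$, Max maximizes and Min minimizes the limit inferior of the average weight. The game has a value $\nu_w(s)$, and both players have optimal positional strategies [6,13].

We identify a positional strategy with the set of edges it selects. The graph $G_\sigma$ keeps the edges of $\sigma$ and all edges of the opponent. We have $\nu_w(s)>0$ exactly when Max has a strategy $\sigma$ for which all cycles reachable from $s$ in $G_\sigma$ are positive. Otherwise Min has a strategy $\tau$ for which all cycles reachable from $s$ in $G_\tau$ are nonpositive.

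We write $[k]=\{1,\dots,k\}$. Logarithms are binary.

### 2.2 Monotone Circuits

**Definition 2.1** *A* monotone circuit *on an arena is an acyclic network of gates, each computing a real function of $w$. An* input gate *is a nondecreasing, possibly constant, function of one weight $w(e)$. An* inner gate *$g$ has two children $g',g''$ and satisfies*

$$g(w)>g(w')\ \Longrightarrow\ g'(w)>g'(w')\ \text{ or }\ g''(w)>g''(w'). \tag{1}$$

*The* size *is the number of gates. The* depth *is the length of a longest path from the output gate to an input gate.* □

Condition (1) holds whenever $g=f(g',g'')$ with $f$ nondecreasing in each argument. Besides min, max and +, this allows averages, rounding, thresholds, and Boolean AND and OR.

Our lower bounds need only a weak form of correctness.

**Definition 2.2** *A circuit* separates *if its output on every $w$ with $\nu_w(s)\ge1$ is greater than its output on every $w'$ with $\nu_{w'}(s)\le-1$.* □

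A circuit separates if it computes the value, or if its output is positive exactly when the value is positive.

## 3 A High-Level Description of the Lower Bound

### 3.1 Test Weightings

A *potential* is a vector $\varphi\in\mathbb Z^V$, and $\|\varphi\|$ is its maximum norm. For strategies $\sigma$ of Max and $\tau$ of Min, define weightings

$$x(\sigma,\varphi)(u,v)=\begin{cases}\varphi(u)-\varphi(v)+1&\text{if $(u,v)$ is in }G_\sigma,\\ -3\|\varphi\|&\text{otherwise,}\end{cases}$$

$$y(\tau,\psi)(u,v)=\begin{cases}\psi(u)-\psi(v)-1&\text{if $(u,v)$ is in }G_\tau,\\ 3\|\psi\|&\text{otherwise.}\end{cases}$$

Potentials cancel along cycles. Hence $x(\sigma,\varphi)$ has value at least $1$, and $y(\tau,\psi)$ has value at most $-1$. On an edge $(u,v)\in\sigma\cup\tau$, the first weighting exceeds the second by

$$h(u)-h(v)+2,\qquad\text{where } h=\varphi-\psi. \tag{2}$$

Summing (2) around a cycle of $\sigma\cup\tau$ shows that it is positive on some edge. Intuitively, a monotone circuit has to reproduce this summation, and so has to know where the cycle is. We build an arena in which this location depends on all the choices of both players.

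### 3.2 The Arena

Fix $\kappa=2^{20}+1$; we make no attempt to optimize constants. The arena $H_m$ has vertices $(p,\ell,a)$, where $p\in[\kappa]$ is the *copy*, $\ell\in\{0,\dots,6m\}$ the *layer*, and $a\in[\kappa]$ the *track*. Max owns the even layers and Min the odd ones. The start vertex is arbitrary. The edges are

- $(p,\ell-1,a)\to(p,\ell,a')$, for $1\le\ell\le6m$ and all $p,a,a'$;
- $(p,6m,a)\to(a,0,1)$, for all $p,a$.

There are $n=\kappa^2(6m+1)$ vertices, and all in- and outdegrees are at most $\kappa$. Bags consisting of two consecutive layers and the vertices $(a,0,1)$ show that the pathwidth is at most $2\kappa^2+\kappa$.

We use only strategies given by permutations $\pi_\ell$ of $[\kappa]$. In every copy, track $a$ of layer $\ell-1$ is sent to track $\pi_\ell(a)$ of layer $\ell$. Max chooses the $\pi_\ell$ with odd $\ell$, and Min those with even $\ell$. Round $j$ consists of $\pi_{2j-1}$ and $\pi_{2j}$, so each strategy is a sequence of $3m$ permutations, one per round.

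Put $p=\pi_{6m}\cdots\pi_1(1)$. Under $\sigma\cup\tau$, a token starting at $(p',0,1)$ crosses copy $p'$ and arrives at $(p,0,1)$, whatever $p'$ is. So $\sigma\cup\tau$ has exactly one cycle. It lies in copy $p$ and meets each layer once.

### 3.3 The Plan

For each gate and each pair $(\sigma,\tau)$ we consider the directions in which $h$ can be sent to infinity so that the gate stops being larger on $x$ than on $y$. We call these directions *safe*. They form a convex cone. An input gate has at least a half-space of safe directions, and the output gate has none. A direction safe for both children of a gate is safe for the gate.

So at some gate, two nonempty cones must be separated by a hyperplane. We show that this cannot happen once an exponentially small fraction of the strategies has been discarded at each gate.

## 4 Safe Directions

Throughout this section, fix a monotone circuit that separates on $H_m$ for all integer weights.

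### 4.1 A Recurrent Limit of the Circuit

Each gate $g$ induces a total preorder $\ge_g$ on the countable set of all pairs $(\sigma,\varphi)$ and $(\tau,\psi)$, by comparing its values on the weightings $x(\sigma,\varphi)$ and $y(\tau,\psi)$. Call any family of total preorders on this set, one for each gate, a *configuration*. Configurations form a compact space under pointwise convergence. The group $\mathbb Z^V$ acts on it by adding the same vector to all potentials.

A subset of $\mathbb Z^V$ is *syndetic* if every point of $\mathbb R^V$ lies within a bounded distance of it. We use Birkhoff's recurrence theorem in the following form [9, Chapter 1]. Every nonempty closed invariant set contains a *uniformly recurrent* configuration: for each finite set of comparisons, the translations that preserve their outcomes form a syndetic set.

**Lemma 4.1** *There is a uniformly recurrent configuration with the following properties, for all $\sigma,\tau,\varphi,\psi$.*

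*(1) At the output gate, $(\sigma,\varphi)>_g(\tau,\psi)$.*

*(2) If $(\sigma,\varphi)>_g(\tau,\psi)$ at an inner gate, then the same holds at one of its children.*

*(3) If $(\sigma,\varphi)>_g(\tau,\psi)$ at an input gate reading the edge $(u,v)$, then $(u,v)\in\sigma\cup\tau$ and $h=\varphi-\psi$ satisfies $h(v)<h(u)+2$.*

**Proof.** Translate the configuration of the circuit by vectors whose norms tend to infinity, and take all limits of such sequences. They form a nonempty closed invariant set. Choose a uniformly recurrent member.

Properties (1) and (2) hold in every translate, and hence in the limit. For (3), fix $\sigma,\tau,\varphi,\psi$. If $(u,v)\in\sigma\cup\tau$, use formula (2), which is invariant under translation. If $(u,v)$ is an edge of Max outside $\sigma$, then $-3\|\varphi+t\|\le-2\|\psi+t\|-1$ for all large translations $t$. So the weight of the edge in $x$ is at most its weight in $y$, and the strict inequality at the gate fails. Edges of Min are symmetric. □

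From now on, $\ge_g$ refers to this configuration. Define preorders on strategies by

$$\tilde\sigma\succeq_g\sigma\iff(\tilde\sigma,0)\ge_g(\sigma,0),\qquad \tilde\tau\succeq_g\tau\iff(\tilde\tau,0)\le_g(\tau,0).$$

Let $\Phi$ be the set of potentials that, substituted for $0$, give the same preorders at every gate. This condition involves finitely many comparisons, so $\Phi$ is syndetic.

### 4.2 Safe Directions Form a Convex Cone

**Definition 4.2** *An* alarm *for $(g,\sigma,\tau)$ is a pair $(\varphi,\psi)\in\Phi\times\Phi$ with $(\sigma,\varphi)>_g(\tau,\psi)$. A vector $z\in\mathbb R^V$ is* unsafe *if $z=\lim(\varphi_i-\psi_i)/\lambda_i$ for some alarms $(\varphi_i,\psi_i)$ and reals $\lambda_i\to+\infty$. The set of all other vectors is denoted by $S_g(\sigma,\tau)$.* □

**Lemma 4.3** *The set $S_g(\sigma,\tau)$ is an open convex cone, possibly empty. Moreover:*

*(1) it is empty at the output gate;*

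*(2) at an inner gate it contains $S_{g'}(\sigma,\tau)\cap S_{g''}(\sigma,\tau)$;*

*(3) at an input gate reading $(u,v)$ it contains $\{z:z(v)>z(u)\}$, and it equals $\mathbb R^V$ if $(u,v)\notin\sigma\cup\tau$;*

*(4) it contains $S_g(\tilde\sigma,\tilde\tau)$ whenever $\tilde\sigma\succeq_g\sigma$ and $\tilde\tau\succeq_g\tau$.*

**Proof.** The unsafe vectors form a closed set, invariant under positive scaling. Claims (1)–(3) follow from Lemma 4.1, using for (1) that $\Phi$ is syndetic. For (4), every alarm for $(\sigma,\tau)$ is an alarm for $(\tilde\sigma,\tilde\tau)$, by the definition of $\Phi$.

It remains to show that the sum of two safe vectors $z_1,z_2$ is safe. Suppose that $(\varphi_i-\psi_i)/\lambda_i\to z_1+z_2$ for alarms $(\varphi_i,\psi_i)$. Being an alarm depends on finitely many comparisons. So the translates of $(\varphi_1,\psi_1)$ by a syndetic set of vectors are alarms. Choose among them $(\varphi_i',\psi_i')$ with both members within a bounded distance of $\varphi_i-\lambda_iz_1$. Then

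$$(\varphi_i-\psi_i')/\lambda_i\to z_1,\qquad(\varphi_i'-\psi_i)/\lambda_i\to z_2.$$

Since $z_1$ and $z_2$ are safe, for large $i$ neither $(\varphi_i,\psi_i')$ nor $(\varphi_i',\psi_i)$ is an alarm. Therefore

$$(\sigma,\varphi_i)\le_g(\tau,\psi_i')<_g(\sigma,\varphi_i')\le_g(\tau,\psi_i),$$

although $(\varphi_i,\psi_i)$ is an alarm. □

## 5 The Exponential Lower Bound

We first show that almost every strategy has many higher strategies that follow it for a while and then behave almost randomly. We then use them to exclude a separating hyperplane.

### 5.1 Almost All Strategies Are Regular

Let $K=2^8$. Let $\Pi$ be the set of permutations of $[\kappa]$, and let $Z\subseteq\Pi^m$. A prefix of length $j<m$ is *good for $Z$* if there is a random element of $Z$ extending it with the following property: for every $d\le m-j$, any given values of the next $d$ coordinates have probability at most $(K/|\Pi|)^d$. Otherwise the prefix is *bad*.

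The next proof uses the tree capacity familiar from Frostman's lemma.

**Lemma 5.1** *Let $L\subseteq\{0,\dots,m-1\}$. If all prefixes with length in $L$ are bad for $Z$, then $Z$ has density at most $K^{-|L|}$ in $\Pi^m$.*

**Proof.** On full sequences let $\gamma$ be the indicator of $Z$. For a shorter sequence $u$ put

$$\gamma(u)=\min\{1,\ K\cdot\mathbb E_{\pi\in\Pi}\,\gamma(u\pi)\}.$$

Suppose $\gamma(u)=1$. Extend $u$ step by step, choosing each next coordinate with probability proportional to $\gamma$. The step from $v$ to $v\pi$ has probability at most $(K/|\Pi|)\,\gamma(v\pi)/\gamma(v)$. These bounds telescope, and the process ends in $Z$. So $u$ is good.

Let $a_j$ be the average of $\gamma$ over sequences of length $j$. Always $a_j\ge a_{j+1}$. For $j\in L$ the minimum is never attained at $1$, so $a_j=Ka_{j+1}$. Since $a_0\le1$ and $a_m$ is the density of $Z$, the claim follows. □

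Split the $3m$ rounds into three consecutive *parts* of $m$ rounds. Let $X$ be a set of strategies of one player, with a total preorder $\succeq$. For $\sigma\in X$ and a part, take the strategies $\tilde\sigma\in X$ with $\tilde\sigma\succeq\sigma$ that agree with $\sigma$ outside that part. View them as a set $Z\subseteq\Pi^m$. Call $\sigma$ *regular in $X$* if, in each of the three parts, fewer than $m/4$ of its prefixes are bad for this set.

**Lemma 5.2** *The strategies of $X$ that are not regular make up at most a fraction $3\cdot2^{-m}$ of $\Pi^{3m}$.*

**Proof.** Fix a part, the permutations outside it, and a set $L$ of at least $m/4$ lengths. Let $Z$ consist of those $\sigma\in X$ with these outside permutations whose prefixes with length in $L$ are all bad.

Consider a prefix $u$ with length in $L$. If no member of $Z$ extends $u$, then $u$ is bad for $Z$. Otherwise let $\sigma$ be a lowest member extending $u$. All the others are at least as high as $\sigma$, so again $u$ is bad for $Z$. By Lemma 5.1, $Z$ has density at most $K^{-m/4}=2^{-2m}$. Average over the outside permutations, and sum over the three parts and the at most $2^m$ sets $L$. □

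### 5.2 Interleaved Permutations Mix

**Lemma 5.3** *Let $\pi_1,\dots,\pi_d$ be random permutations of $[\kappa]$. Suppose that the tuple $\alpha$ of those with odd index is independent of the tuple $\beta$ of those with even index. Suppose also that their densities with respect to the uniform distribution are at most $K^{\lceil d/2\rceil}$ and $K^{\lfloor d/2\rfloor}$. Then, for all tracks $a,a'$,*

$$\big|\Pr[\pi_d\cdots\pi_1(a)=a']-1/\kappa\big|\le2^{-d-5}.$$

**Proof.** Let $M(\alpha,\beta)$ be the indicator of the event, minus $1/\kappa$. The product of the $L^2$-norms of the two densities is at most $K^{d/2}$. Two applications of Cauchy–Schwarz bound the left side by $K^{d/2}\Delta^{1/4}$, where

$$\Delta=\mathbb E\,[M(\alpha,\beta)\,M(\alpha',\beta)\,M(\alpha,\beta')\,M(\alpha',\beta')]$$

and the four tuples are independent and uniform.

Let $U\subset\mathbb R^\kappa$ be the space of vectors with sum zero, with an orthonormal basis $(b_i)$. Let $e,e'$ be the projections to $U$ of the unit vectors at $a,a'$. Then $M=\langle\pi_d\cdots\pi_1e,e'\rangle$.

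The permutation group is doubly transitive, so the average of $\pi\otimes\pi$ on $U\otimes U$ is the orthogonal projection onto the line spanned by $\sum_ib_i\otimes b_i$. Hence $\Delta=\langle P_d\cdots P_1e^{\otimes4},e'^{\otimes4}\rangle$. Here $P_\ell$ is the projection onto the first of the following unit vectors for odd $\ell$, and onto the second for even $\ell$:

$$\frac1{\kappa-1}\sum_{i,j}b_i\otimes b_j\otimes b_i\otimes b_j,\qquad\frac1{\kappa-1}\sum_{i,j}b_i\otimes b_i\otimes b_j\otimes b_j.$$

Their inner product is $1/(\kappa-1)$. Their inner products with $e^{\otimes4}$ and $e'^{\otimes4}$ lie between $0$ and $1/(\kappa-1)$. So $\Delta\le(\kappa-1)^{-d-1}$, and $K^{d/2}\Delta^{1/4}\le2^{4d}\,2^{-5d-5}$. □

### 5.3 Regularity Excludes Separation

Let $R(\sigma,\tau)$ be the cone of all $z\in\mathbb R^V$ with $z(v)\ge z(u)$ for every $(u,v)\in\sigma\cup\tau$. It contains the constant vectors. It also contains the indicator of the *orbit* of any vertex, which is the set of vertices reachable from it in $\sigma\cup\tau$.

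**Lemma 5.4** *Let $\sigma$ be regular in two preordered sets $X',X''$, and let $\tau$ be regular in two preordered sets $Y',Y''$. Suppose that a linear functional $c$ on $\mathbb R^V$ satisfies*

- *$c\ge0$ on $R(\tilde\sigma,\tilde\tau)$ whenever $\tilde\sigma\succeq\sigma$ in $X'$ and $\tilde\tau\succeq\tau$ in $Y'$;*
- *$c\le0$ on $R(\tilde\sigma,\tilde\tau)$ whenever $\tilde\sigma\succeq\sigma$ in $X''$ and $\tilde\tau\succeq\tau$ in $Y''$.*

*Then $c=0$.*

**Proof.** For a vertex or set of vertices $O$, write $c(O)$ for the value of $c$ on its indicator. Suppose $c\ne0$.

**1. The functional lives on the cycle.** Let $\Gamma=(v_0,\dots,v_{6m})$ be the cycle of $\sigma\cup\tau$, with $v_\ell$ in layer $\ell$ of copy $p$. By the two hypotheses, $c$ vanishes on $R(\sigma,\tau)$, and so on every orbit. The orbit of a vertex $v\notin\Gamma$ differs from that of its successor only by $v$. Hence $c(v)=0$ off $\Gamma$, and $c(\Gamma)=0$.

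Put $C_\ell=c(v_0)+\dots+c(v_\ell)$. Choose indices $i^+$ and $i^-$ at which $C_\ell$ is largest and smallest, and let $\theta=C_{i^+}-C_{i^-}$. Since $C_{6m}=0$ and $c\neq0$, we have $\theta>0$. The sum of $c$ over any arc of $\Gamma$ is a difference of two of the $C_\ell$, so its absolute value is at most $\theta$.

**2. Choosing a window.** One of the open intervals $(0,2m)$, $(2m,4m)$, $(4m,6m)$ contains neither $i^+$ nor $i^-$. Take the corresponding part, and let $b$ be its last layer. Each of the four regularity assumptions excludes fewer than $m/4$ prefix lengths in this part, so some length is good for all four. Let $a<b$ be the layer at which this prefix ends. Neither $i^+$ nor $i^-$ lies strictly between $a$ and $b$.

Goodness gives independent random strategies $\tilde\sigma\succeq\sigma$ in $X'$ and $\tilde\tau\succeq\tau$ in $Y'$ that change only $\pi_{a+1},\dots,\pi_b$. Let $u_d$ be the probability that a token starting at $v_a$ is at $v_{a+d}$ after $d$ moves under $\tilde\sigma\cup\tilde\tau$. By Lemma 5.3,

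$$|u_d-1/\kappa|\le2^{-d-5}\qquad(1\le d\le b-a). \tag{3}$$

The same construction applies to $X''$ and $Y''$.

**3. A random orbit.** Let $i<a$ or $i\ge b$. Let $O$ be the orbit of $v_{i+1}$ under $\tilde\sigma\cup\tilde\tau$, with indices taken cyclically. The token first follows $\Gamma$ to $v_a$, along an arc with sum $C_a-C_i$. It then crosses the window.

If it arrives at $v_b$, it continues along $\Gamma$ to $v_i$, over an arc with sum $C_i-C_b$, and then repeats its path. Otherwise it stays off $\Gamma$ in the remaining layers, because the permutations there are unchanged. It then enters another copy $p'\ne p$. In this case $p'$ is the image of track $1$ under the product of the new permutations, so the token stays in copy $p'$ forever. Therefore

$$\mathbb E\,c(O)=(C_a-C_i)+\sum_{d=1}^{b-a}u_d\,c(v_{a+d})+u_{b-a}\,(C_i-C_b).$$

Replace each $u_d$ by $1/\kappa$. By (3), the error is at most $\theta(2^{-5}+2^{-6})$. Thus

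$$\big|\,\mathbb E\,c(O)-(1-1/\kappa)(C_a-C_i)\,\big|\le\theta/16.$$

**4. The contradiction.** For $X',Y'$ we have $c(O)\ge0$, and we take $i=i^+$. For $X'',Y''$ we have $c(O)\le0$, and we take $i=i^-$. This gives

$$(1-1/\kappa)(C_{i^+}-C_a)\le\theta/16,\qquad(1-1/\kappa)(C_a-C_{i^-})\le\theta/16.$$

If $i^+$ or $i^-$ equals $a$, the corresponding inequality is trivial. Adding the two gives $(1-1/\kappa)\theta\le\theta/8$, which is false. □

### 5.4 The Main Theorem

**Theorem 5.5** *Every monotone circuit that separates on $H_m$ for all integer weights has size at least $2^m/3=2^{\Omega(n)}$.*

**Proof.** Suppose that the size is smaller. We define sets $X_g$ and $Y_g$ of *surviving* strategies of Max and Min. At an input gate all strategies in $\Pi^{3m}$ survive. At an inner gate, $X_g$ consists of the strategies in $X_{g'}\cap X_{g''}$ that are regular in both $(X_{g'},\succeq_{g'})$ and $(X_{g''},\succeq_{g''})$. Define $Y_g$ in the same way. By Lemma 5.2, each gate is responsible for the loss of at most a fraction $3\cdot2^{-m}$ of the strategies of each player. So both players have survivors at the output.

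We prove by induction that

$$R(\sigma,\tau)\subseteq\overline{S_g(\sigma,\tau)}\qquad\text{for all }\sigma\in X_g,\ \tau\in Y_g, \tag{4}$$

where the bar denotes closure. Since $0\in R(\sigma,\tau)$, this makes $S_g(\sigma,\tau)$ nonempty. At the output gate this contradicts Lemma 4.3(1).

For input gates, (4) follows from Lemma 4.3(3). Let $g$ be an inner gate, let $\sigma\in X_g$ and $\tau\in Y_g$, and put $S'=S_{g'}(\sigma,\tau)$ and $S''=S_{g''}(\sigma,\tau)$. These are open convex cones, and they are nonempty by induction. By induction and Lemma 4.3(4), $\overline{S'}$ contains $R(\tilde\sigma,\tilde\tau)$ whenever $\tilde\sigma\succeq_{g'}\sigma$ in $X_{g'}$ and $\tilde\tau\succeq_{g'}\tau$ in $Y_{g'}$. The analogous statement holds for $\overline{S''}$.

If $S'$ and $S''$ were disjoint, some nonzero linear functional would be nonnegative on $S'$ and nonpositive on $S''$. Lemma 5.4 excludes this. For open convex sets that intersect, the closure of the intersection is the intersection of the closures. Hence

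$$R(\sigma,\tau)\subseteq\overline{S'}\cap\overline{S''}=\overline{S'\cap S''}\subseteq\overline{S_g(\sigma,\tau)},$$

by Lemma 4.3(2). □

**Corollary 5.6** *For every $m$ there is a number $W_m$ such that the bound of Theorem 5.5 holds for circuits that separate only on weights in $[-W_m,W_m]$.*

**Proof.** Otherwise there are smaller circuits for arbitrarily large ranges. Infinitely many of them have the same wiring and read the same edges. Pass to a subsequence along which the outcome of every comparison $g(w)>g(w')$ is eventually constant. The limit assigns to each gate a total preorder on the countable set $\mathbb Z^E$, which can be represented by a real function. These functions satisfy Definitions 2.1 and 2.2, contradicting Theorem 5.5. □

## 6 A Matching Upper Bound

Enumerating strategies gives circuits of size $2^{O(n\log n)}$. Lifshits and Pavlov [17] gave an algorithm with $2^{O(n)}$ steps. The following construction achieves such a bound with a circuit.

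**Theorem 6.1** *On every $n$-vertex arena there is a circuit with $O(5^n)$ gates of type* min, max *and* + *whose output is positive if and only if $\nu_w(s)>0$.*

**Proof.** Call a nonempty set $U\subseteq V$ *live* if each of its vertices has a successor in $U$. Let $U_{\rm Max}$ and $U_{\rm Min}$ be its vertices of the two players. For live $U$ define

$$f_U=\max_X\ \min_Y\ f_{U,X,Y}.$$

Here $X$ ranges over the images of maps $U_{\rm Max}\to U$ along edges, and $Y$ over the images of such maps $U_{\rm Min}\to U$. The set $X\cup Y$ is live. If it is smaller than $U$, put $f_{U,X,Y}=f_{X\cup Y}$. Otherwise $X$ and $Y$ partition $U$, and the maps are bijections. In that case let $f_{U,X,Y}$ be the maximum weight of a bijection $U_{\rm Max}\to X$ plus the minimum weight of a bijection $U_{\rm Min}\to Y$, both along edges.

Suppose $\nu_w(s)>0$, and let $\sigma$ be optimal. We claim that $f_U>0$ for every live $U$ that consists of vertices reachable from $s$ in $G_\sigma$ and satisfies $\sigma(U_{\rm Max})\subseteq U$. Choose $X=\sigma(U_{\rm Max})$, and consider any $Y$. If $X\cup Y\ne U$, induction applies. Otherwise $\sigma$, together with any bijection $U_{\rm Min}\to Y$, covers $U$ by disjoint cycles of $G_\sigma$, all of which are positive. Symmetrically, if $\nu_w(s)\le0$ and $\tau$ is optimal, then $f_U\le0$ for every live $U$ reachable in $G_\tau$ with $\tau(U_{\rm Min})\subseteq U$.

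For a simple path from $s$ with vertex set $U$ and last vertex $v$, define $r_{U,v}$ as a maximum or minimum over the edges $(v,v')$, according to the owner of $v$. The term for $(v,v')$ is $r_{U\cup\{v'\},v'}$ if $v'\notin U$, and $f_U$ otherwise. The output is $r_{\{s\},s}$. If the winner follows an optimal strategy in this recursion, it ends at a set $U$ of the kind just considered. So the output has the correct sign.

There are at most $5^n$ triples $(U,X,Y)$. The optimal bijections are computed with $O(n4^n)$ gates by expanding on one vertex at a time. The values $r_{U,v}$ take $O(n^22^n)$ gates. □

## 7 Bounded Weights: Exponential or Pseudopolynomial

In this section the arena $K_n$ has $n$ vertices of Max, forming a set $A$, and $n$ vertices of Min, forming a set $B$. All edges between $A$ and $B$ are present, in both directions. Weights lie in $\{-W,\dots,W-1\}$.

We allow more general input gates, namely any function $f$ of one weight with $f(-W)\le f(t)\le f(W-1)$ for all $t$. When $W$ is a power of two, this includes the bits of $w(e)+W$. So the model contains monotone Boolean circuits reading the weights in binary.

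**Theorem 7.1** *There is a constant $c>0$ such that, for all sufficiently large $n$ and all $W\ge16$, every such circuit that separates on $K_n$ has size greater than $2^{c\sqrt{n/\log n}}$ or depth greater than $W/5$.*

Put

$$k=\lfloor c_0\sqrt{n/\log n}\rfloor,\qquad r=12k,\qquad M=\lfloor W/2\rfloor-1,\qquad q=4/(nM),$$

where $c_0$ is a small constant. Suppose, toward a contradiction, that a separating circuit has size at most $2^{k-3}$ and depth at most $W/5\le M/2$.

### 7.1 Plans

Each player has his own $r$ *slots*. A *plan* of Max consists of two independent objects:

- a *table* $T$, assigning to each $a\in A$ a slot and a number $\varphi(a)\in\{-M,\dots,M-1\}$;
- a *list* $H$ of *heads* $(i,b_i,s_i)$, one for each slot $i$, with distinct $b_i\in B$ and with $s_i\in[M]$.

The plan defines a weighting $x(T,H)$. The edge $(a,b_i)$ has weight $\varphi(a)-s_i+1$ if $T$ assigns slot $i$ to $a$. Every edge $(b_i,a)$ has weight $s_i-\varphi(a)+1$. All other edges have weight $-W$. Moving from each $a$ to the vertex of its slot secures value at least $1$.

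Plans of Min are defined with $A$ and $B$ exchanged. Their weightings $y$ use the negatives of the two formulas, and $W-1$ on all other edges. They have value at most $-1$.

Given tables of both players, consider a head $(i,v,s)$ of either player. If the opponent's table has the entry $(j,\psi)$ at $v$, we say that slot $i$ has *link* $j$ and *level* $s+\psi$.

Suppose that an edge $e$ goes from the vertex of a head in slot $i$ to the vertex of an opposing head in slot $j$. If the link of $i$ is $j$, the definitions give

$$x(e)-y(e)=\mathrm{level}(i)-\mathrm{level}(j)+2. \tag{5}$$

If the link of $i$ is not $j$, then $x(e)=-W$ or $y(e)=W-1$.

**Definition 7.2** *Let $\alpha$ and $\beta$ be subsets of a list of Max and a list of Min, and call their slots* known. *Together with two tables, they are* $t$-consistent *if*

*(1) all known slots have levels in $[0,2t]$;*

*(2) distinct known slots have distinct links;*

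*(3) if a known slot $i$ has a known link $j$, then $\mathrm{level}(j)=\mathrm{level}(i)+2$.* □

Consistency is preserved by passing to subsets of $\alpha$ and $\beta$.

### 7.2 Cores

A random set $S$ is *$p$-spread* if $\Pr[\gamma\subseteq S]\le p^{|\gamma|}$ for every set $\gamma$. A uniformly random list is $(q/2)$-spread, because $r\le n/2$.

**Lemma 7.3** *Let $X$ be a set of lists with a total preorder. After deleting at most a fraction $2^{-k}$ of all lists, each remaining $H\in X$ has a* core *$\alpha\subseteq H$ with $|\alpha|\le k$ and the following property. There is a random list $\tilde H\succeq H$ in the original set $X$ such that $\alpha\subseteq\tilde H$ and $\tilde H\setminus\alpha$ is $q$-spread.*

**Proof.** Process the lists from the highest to the lowest. Give each the largest possible mass, up to its uniform probability, subject to the following constraints: for every $\alpha$, the lists containing $\alpha$ have total mass at most $2^{-k}q^{|\alpha|}$. Delete the lists that receive their full probability. The constraint for $\alpha=\emptyset$ bounds the deleted fraction.

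When any other list $H$ has just been processed, the constraint for some $\alpha\subseteq H$ is tight. Then $2^{-k}q^{|\alpha|}\le(q/2)^{|\alpha|}$, so $|\alpha|\le k$. Draw $\tilde H$ from the lists containing $\alpha$, in proportion to their masses at that moment. The constraints for the supersets of $\alpha$ give spreadness. □

We now define surviving sets $X_g$ of plans of Max, working from the inputs to the output. At a gate $g$, start with $X_{g'}\cap X_{g''}$, or with all plans if $g$ is an input gate. Order these plans by $g(x(\cdot))$. For each table, apply Lemma 7.3 to its lists, and call the remaining plans *cored*.

For a cored plan $\xi=(T,H)$ and a set $J\subseteq A$, let $\mathcal T_g(\xi,J)$ be the set of tables that agree with $T$ on $J$ and belong to some cored plan that has the same core as $\xi$ and is at least as high. Its *density* is measured among all tables agreeing with $T$ on $J$. Delete $\xi$ if, for some $J$ with $|J|\le k$, this density is less than

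$$\eta=2^{-k-r}(n+1)^{-k}.$$

The remaining plans form $X_g$.

To bound this second deletion, fix $J$, the entries on $J$, and the core $\alpha$. The tables of all plans deleted with these data lie in the set $\mathcal T_g(\xi,J)$ of the lowest such plan $\xi$. Moreover, $\sum_\alpha\Pr[\alpha\subseteq H]=2^r$ for a uniform list $H$. Summing over the data, at most a fraction $\eta\,2^r(n+1)^k=2^{-k}$ of all plans is deleted.

Each gate thus costs at most $2^{1-k}$, and at least three quarters of all plans survive at the output. Define $Y_g$ for Min in the same way, with the order given by $-g(y(\cdot))$.

### 7.3 Extending a Consistent Pair

We use Bell's form [1, Theorem 3 and Lemma 10] of the Park–Pham theorem [20]. Let $S$ be a $p_0$-spread random set of size at most $\ell$, where $\ell\ge2$. Let $0<\varepsilon<1$ and $48p_0\log(\ell/\varepsilon)\le p\le1$. Then a set containing each element independently with probability $p$ includes a possible value of $S$ with probability greater than $1-\varepsilon$.

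Suppose that $S$ is always a partial function from a finite set $D$ to a finite set $\Omega$, and that $p=1/|\Omega|$. Then the same conclusion holds for a uniformly random function $D\to\Omega$. To see this, replace the random set by the random function at one point $a\in D$ at a time. With the rest fixed, the event either holds already, or requires one of the values at $a$ to lie in some set $\Omega'$. The function achieves this with probability $p|\Omega'|$, and the random set with at most this probability.

**Lemma 7.4** *Let $\alpha,\beta$ and tables $T_0,T_0'$ be $t$-consistent, with $|\alpha|,|\beta|\le k$ and $2t+2\le M$. Let $\mathcal T$ be a set of density at least $\eta$ among the tables of Max that agree with $T_0$ on the vertices of $\beta$. For each $T\in\mathcal T$, let $P_T$ be a $q$-spread random set of at most $2k$ heads, disjoint from $\alpha$, such that $\alpha\cup P_T$ is a subset of a list. Let $\mathcal T'$ and $Q_{T'}$ be given symmetrically for Min.*

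*Then there are $T\in\mathcal T$, $T'\in\mathcal T'$, and possible values $P$ of $P_T$ and $Q$ of $Q_{T'}$ such that $\alpha\cup P$, $\beta\cup Q$, $T$, $T'$ are $(t+1)$-consistent. If $\alpha=\beta=\emptyset$, they can be chosen $0$-consistent.*

**Proof.** Draw $P$ from $P_T$ for a uniform $T\in\mathcal T$. Draw $Q$ independently in the same way. Both are $q$-spread.

**1. Many tables are compatible with $P$.** Let $\mathcal T(P)$ be the set of $T\in\mathcal T$ for which $P$ is a possible value of $P_T$. If it has density $\delta$, this value of $P$ is drawn with probability at most $q^{|P|}\delta/\eta$. The sum of $q^{|P|}$ over all possible values is at most $(1+qnM)^r=5^r$. Hence $\mathcal T(P)$ has density at least $\varepsilon=\eta\,5^{-r}/8$, except with probability at most $1/8$.

**2. One of them fits $Q$.** Fix such a $P$. Call a slot of Max *free* if it occurs neither in $\alpha\cup P$ nor as the link of a slot of $\beta$. At least $8k$ slots are free. For a slot $j$ of Min, put $\lambda_j=\mathrm{level}(i)+2$ if $j$ is the link of a slot $i$ of $\alpha$, and $\lambda_j=0$ otherwise. This is well defined by condition (2) of Definition 7.2, and $0\le\lambda_j\le M$.

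Say that $T$ *fits* $Q$ if $T(a)=(i_j,\lambda_j-s)$ for every $(j,a,s)\in Q$, where the $i_j$ are distinct free slots. Suppose that, with probability at least $1/4$, no table of $\mathcal T(P)$ fits $Q$. Condition on this event, so that $Q$ becomes $4q$-spread. Choose the distinct free slots $i_j$ uniformly at random, and let $S$ be the resulting partial table. Its vertices lie outside those of $\beta$.

The probability that $S$ contains $d$ given entries is at most

$$r^d\,(4q)^d\,(6k)^{-d}=(8q)^d.$$

Indeed, each entry can come from at most $r$ slots $j$, and $j$ then determines $s$. A table entry has $2rM$ possible values. Since $\log(2k/\varepsilon)=O(k\log n)$, for small enough $c_0$ we have

$$48\cdot8q\cdot\log(2k/\varepsilon)\le1/(2rM).$$

So more than a fraction $1-\varepsilon$ of the tables agreeing with $T_0$ on the vertices of $\beta$ contain a possible value of $S$. One of them lies in $\mathcal T(P)$, a contradiction.

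**3. Both players at once.** The symmetric statements hold for Min, and $2(1/8+1/4)<1$. So there are $P$ and $Q$ such that some $T\in\mathcal T(P)$ fits $Q$ and some $T'\in\mathcal T'(Q)$ fits $P$. Old slots keep their links and levels. New slots have distinct free links. A new slot has level $0$ unless it is the link of an old slot, in which case its level is greater than that slot's by $2$. This gives both claims. □

### 7.4 Proof of Theorem 7.1

A *$t$-witness* at a gate $g$ is a pair of plans $\xi\in X_g$, $\xi'\in Y_g$ with $g(x(\xi))>g(y(\xi'))$, whose tables and cores at $g$ are $t$-consistent.

**1. The output has a $0$-witness.** Let $\mathcal T$ be the set of tables for which at least half of the lists survive. It has density at least $1/2$. Let $P_T$ be the core of a uniformly random surviving plan with table $T$; this set is $q$-spread. Do the same for Min, and apply Lemma 7.4 with $\alpha=\beta=\emptyset$. The strict inequality holds because the circuit separates.

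**2. A $t$-witness at an inner gate gives a $(t+1)$-witness at a child, if $2t+2\le M$.** Let $\xi,\xi'$ be the witness, with cores $\alpha,\beta$. Take $\mathcal T=\mathcal T_g(\xi,J)$, where $J$ is the set of vertices of $\beta$. For $T\in\mathcal T$, Lemma 7.3 supplies a random list $\tilde H\supseteq\alpha$ such that $(T,\tilde H)$ lies in $X_{g'}\cap X_{g''}$ and is at least as high as $\xi$. Let $P_T$ be the union of the cores of this plan at $g'$ and $g''$, with $\alpha$ removed. Do the same for Min.

Lemma 7.4 gives two plans that preserve the strict inequality at $g$ and whose cores at both children are $(t+1)$-consistent. By (1) in Definition 2.1, the inequality holds at one of the children.

**3. An input gate has no witness.** Suppose that the gate reads an edge $e$ with endpoints $a\in A$ and $b\in B$. Strict inequality at the gate requires $x(e)\ne-W$, $y(e)\ne W-1$, and $x(e)\ne y(e)$.

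If $b$ is not a vertex of the core of Max, then the random list of Lemma 7.3 uses $b$ with probability at most $rMq<1$. So some plan at least as high as $\xi$ has $x(e)=-W$, which is impossible. Hence $b$ is a vertex of the core of Max. Symmetrically, $a$ is a vertex of the core of Min. The edge $e$ therefore goes from a known slot to its link, which is known. Consistency and (5) give $x(e)=y(e)$, a contradiction.

Since the depth is at most $M/2$, steps 1 and 2 lead to a witness at an input gate. This proves the theorem. □

The dependence on $W$ is optimal. On $K_n$, the sign of the value is determined by $O(n^2W)$ rounds of value iteration [23], which gives size and depth $poly(n)\cdot W$. Representing each intermediate number by its threshold bits gives monotone Boolean circuits of size $poly(n,W)$. Taking for $W$ a power of two near $n^{3d}$ yields the following.

**Corollary 7.5** *For every fixed $d\ge1$ there is a family of monotone Boolean functions of $N$ bits with polynomial-size monotone circuits, for which every monotone circuit of depth at most $N^d$ has size at least $2^{N^{1/4-o(1)}}$.* □

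For comparison, the size-depth trade-off of [11] concerns functions with quasipolynomial-size circuits. The one proved in [5] for functions with circuits of polynomial size $s$ applies up to size $s^{1.4}$.

## 8 Application to Longest-Shortest Paths

Let $H_m^+$ be $H_m$ with a sink added and an edge from every vertex to the sink. The vertices of Max are the controlled ones. Choosing the sink edge at each of them leaves no cycle, so this strategy is admissible in the sense of [2]. The sink remains reachable under every strategy. Hence the longest-shortest distance from $s$ is finite for all weights. The graph still has bounded pathwidth and $O(n)$ edges.

**Theorem 8.1** *Every monotone circuit that computes the longest-shortest distance from $s$ in $H_m^+$ for all integer weights has size at least $2^m/3$.*

**Proof.** Restrict the weights of $H_m$ to $[-W_m,W_m]$, and put $\Lambda=nW_m+1$. Fix the weights of the sink edges to $-\Lambda$ at vertices of Max and to $\Lambda$ at vertices of Min.

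If $\nu_w(s)\ge1$, an optimal strategy of Max allows only positive reachable cycles and uses no sink edge. So the distance is at least $\Lambda-nW_m>0$.

If $\nu_w(s)\le-1$, let Min follow an optimal strategy against any strategy of Max. The play reaches a negative cycle or takes a sink edge of Max. In both cases the distance is negative.

The restricted circuit therefore separates, and Corollary 5.6 applies. □

An acyclic LSP instance is itself a circuit of min, max and + gates. So Theorem 8.1 also shows that cycles cannot be unrolled. Any acyclic instance whose weights are copies of the original weights or constants, and which has the same distance from $s$ for all integer weights, must have $2^{\Omega(n)}$ edges.

## 9 Conclusions

For unbounded integer weights, the monotone circuit complexity of mean payoff games is $2^{\Theta(n)}$, and the worst case is attained on graphs of bounded degree and bounded pathwidth. Control alone and cycles alone are both handled by polynomial dynamic programs. Their combination in the LSP problem is not, although it is solvable in strongly polynomial time by other means. For weights bounded by $W$, monotone circuits on complete bipartite graphs need depth $\Omega(W)$ unless their size is $2^{\Omega(\sqrt{n/\log n})}$.

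The two lower bounds do not meet. Corollary 5.6 gives no estimate of $W_m$, so Theorem 5.5 says nothing about Boolean circuits for weights of polynomial bit length. We do not know whether size $2^{\Omega(n)}$ is already necessary on some graphs when $W=2^{O(n)}$. It would also be interesting to find the smallest pathwidth at which polynomial-size dynamic programming becomes impossible.
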